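\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Learning transitions in Restricted Boltzmann Machines with strong patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many equilibrium samples are needed to learn the patterns of a Restricted Boltzmann Machine in its retrieval phase. The teacher has $N$ Boolean visible units and $P=N^{o(1)}$ hidden units, with hidden and weight priors that interpolate between Boolean and Gaussian. Learning is measured by the overlap of an inferred subspace with the patterns. For fixed $P\ge2$, the sample size needed to go beyond a single direction is not monotone in the weight prior. Any diverging number suffices for Boolean weights, order $\sqrt N$ is needed for Gaussian weights, and order $N$ for every prior in between. In the last case the threshold is explicit for Gaussian hidden units; otherwise it fluctuates with the patterns inside an explicit window. For $P\to\infty$, learning a positive fraction of the patterns takes $\gamma_cN$ samples for the intermediate priors and $\min\{e^{(\vartheta+o(1))\sqrt{P\log P}},\gamma_cN\}$ samples for Boolean weights, with explicit $\vartheta$ and $\gamma_c$. All these statements are proved, and the lower bounds hold for every algorithm.
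\end{abstract}

\maketitle

A generative network is useful as a feature extractor only if its features can be recovered from a moderate amount of data. For Restricted Boltzmann Machines (\emph{RBM}) this can be tested in a teacher-student scenario: a machine with random weights produces samples, and a student tries to reconstruct the weights. Barra, Genovese, Sollich and Tantari \cite{bgst} related this problem to the phase diagram of the teacher. Weak patterns require a training set proportional to the size of the machine, with a constant fixed by the paramagnetic phase boundary. For strong patterns the samples are aligned with the patterns, and they argued that few samples are then enough.

We work with the model of \cite{bgst} with Boolean visible units $\sigma\in\{\pm1\}^N$ and hidden units $h\in\R^P$,
\begin{equation}\label{eq:model}
P(\sigma,h|\xi)\propto\prod_{\mu=1}^P P_\Omega(h_\mu)\,\exp\Big(\lambda\sum_{i,\mu}\xi_i^\mu\sigma_ih_\mu\Big),\qquad \lambda=\sqrt{\beta/N}.
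\end{equation}
Here $P_\Omega$ is the law of $\sqrt{1-\Omega}\,\epsilon+\sqrt\Omega\,z$, where $\epsilon$ is a fair sign and $z$ an independent standard Gaussian. The entries of the \emph{patterns} $\xi^\mu\in\R^N$ are independent copies of $\xi=\delta\epsilon+\sqrt{1-\delta^2}\,z$. The standard Hopfield model is $\Omega=\delta=1$. Throughout, the parameters $\beta$, $\Omega\in(0,1]$ and $\delta\in[0,1]$ are fixed, and
\[
\beta\Omega>1,\qquad 2\le P=N^{o(1)} .
\]
This is the regime of strong patterns at low load.

The theory for a linear number of samples has been extended to several hidden units and to other priors by replica and cavity methods \cite{ht,hwh,ttt,mt}. Rigorous results exist for data from a spiked covariance model \cite{xkz}. At low temperature, learning from few examples was studied for a single pattern in \cite{acmt}, and clustering the samples by state was used in \cite{drt}. The closest work is that of Sessak \cite{sessak} and of Cocco, Monasson and Sessak \cite{cms}. They used statistical mechanics to study the inference of Hopfield patterns from samples that are assumed to lie in one state, and found that order $N$ samples are in general needed for patterns that are not visited.

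Our question is which patterns an equilibrium teacher actually shows, and how many samples it takes to learn the others. The answer depends on the weight prior, already at the level of the exponent of $N$.

A \emph{student} is any rule, possibly randomized and aware of the parameters, that maps $M$ independent samples $\sigma^1,\dots,\sigma^M$ to a subspace $V\subset\R^N$ of dimension at most $2P$. The span of the weights of a trained RBM with $P$ hidden units is an example. With $\Pi_V$ the orthogonal projection, we set
\begin{equation}
O_\mu=|\Pi_V\xi^\mu|^2/N,\qquad K=\sum_{\mu=1}^PO_\mu .
\end{equation}
Thus $K$ counts how many patterns' worth of information has been learned. It is insensitive to permutations and rotations of the patterns.

Let $m>0$ solve $m=\E\,\xi\tanh(\beta\Omega m\xi)$, and put
\[
b=\beta\Omega m,\qquad v(x)=\cosh^{-2}(bx),\qquad Q=\E v(\xi),\qquad Q_2=\E v(\xi)^2,\qquad q=1-Q .
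\]
For $\delta>0$ one has $\beta\Omega Q<1$ (Lemma~\ref{lem:land}), and we define
\begin{equation}\label{eq:R}
s=\frac{\Omega}{1-\beta\Omega Q},\qquad d=\frac{\sqrt{1-\Omega}}{1-\beta\Omega Q},\qquad R=s+d^2=\frac{1-\beta\Omega^2Q}{(1-\beta\Omega Q)^2},
\end{equation}
\begin{equation}\label{eq:gamma}
\gamma_c=\frac1{\beta^2Q_2R^2},\qquad \gamma_+=\frac1{\beta^2Q_2s^2}.
\end{equation}
Note that $\gamma_c\le\gamma_+$, with equality exactly when $\Omega=1$. Limits are taken in probability, over patterns and samples, as $N\to\infty$. ``W.h.p.'' means with probability tending to one.

\begin{theorem}\label{th:fixed}
Let $P\ge2$ be fixed. If $M\to\infty$, some student has $K\ge1-o(1)$. Moreover:
\begin{enumerate}
\item[(a)] Let $\delta=1$. If $M\to\infty$, some student has $K\to P$.
\item[(b)] Let $\delta=0$. If $M=o(\sqrt N)$, every student has $K\le1+o(1)$. If $M/\sqrt N\to\infty$, some student has $K\to P$.
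\item[(c)] Let $0<\delta<1$ and $M=\lfloor\gamma N\rfloor$, and let $\mu_*$ maximize $\sum_i\log\cosh(b\xi_i^\mu)$. If $\gamma<\gamma_c$, every student has $O_\nu\to0$ for all $\nu\ne\mu_*$. If $\gamma>\gamma_+$, some student has $\min_\nu O_\nu\ge c>0$ w.h.p. If $\gamma_c<\gamma<\gamma_+$, each of these two conclusions holds conditionally on an event that depends only on the patterns and has probability bounded away from zero.
\end{enumerate}
\end{theorem}

Part (a) confirms the picture of \cite{bgst} for finitely many Boolean patterns. Part (c) shows that an arbitrarily small Gaussian component in the weights destroys it. The free energies of the retrieval states then differ by order $\sqrt N$, so the teacher only ever shows one pattern. The others enter through fluctuations of size $N^{-1/2}$ around it. Fully Gaussian weights are easier again. The retrieval states then form a sphere on which the disorder selects one antipodal pair, and the fluctuations along the sphere have the larger size $N^{-1/4}$.

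The window in (c) has a simple origin. The retrieved pattern exerts a frozen random field of order one on every other hidden unit. For a non-Gaussian unit this field changes the variance, and with it the strength of the signal. The learning threshold is therefore not self-averaging.

When $P$ grows, Boolean patterns are hidden too. For $\delta=1$ define
\begin{equation}\label{eq:theta}
\psi(\eta)=\tfrac12\beta s\eta^2+\log\cosh(d\sqrt\beta\,\eta),\qquad \vartheta^2=2\operatorname{Var}\psi(mz),\qquad M_1=e^{\vartheta\sqrt{P\log P}} .
\end{equation}
For $0<\delta<1$ keep the same $\psi$ and put $M_1=\infty$.

\begin{theorem}\label{th:grow}
Let $P\to\infty$ with $P=N^{o(1)}$, let $0<\delta\le1$, and fix $\eps\in(0,1)$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] If $\gamma<\gamma_c$ and $M\le\min\{\gamma N,M_1^{1-\eps}\}$, every student has $K/P\to0$.
\item[(b)] If $\gamma>\gamma_c$ and $M\ge\gamma N$, some student has $K/P\ge c>0$ w.h.p.
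\item[(c)] If $\delta=1$ and $M\ge M_1^{1+\eps}$, some student has $K/P\to1$.
\end{enumerate}
\end{theorem}

A Boolean student can therefore wait for a typical pattern to appear, or infer it from fluctuations, and nothing beats the cheaper of the two. They exchange roles at $P\log P\simeq(\log N/\vartheta)^2$. For the standard Hopfield model,
\begin{equation}
\vartheta=\frac{\beta m^2}{1-\beta(1-m^2)},\qquad \gamma_c=\Big(\frac1{\beta(1-m^2)}-1\Big)^2 .
\end{equation}
Here $\gamma_c\sim e^{4\beta}/(16\beta^2)$ at large $\beta$. Beyond the crossover, very strong patterns are thus very hard to learn. At $\beta=2$ one needs about $25N$ samples, while the weak-pattern formula of \cite{bgst} gives $N$ samples at $\beta=1/2$.

Formally, \eqref{eq:gamma} continues the duality of \cite{bgst} to low temperature. Setting $v\equiv1$ gives back their paramagnetic boundary. For $\Omega=1$, the equation $\gamma\beta^2Q_2R^2=1$ is the de Almeida--Thouless condition of the retrieval state \cite{ags}, with $\gamma$ in place of the load and the order parameters taken at zero load.

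The proofs are given in the appendices and use several earlier ideas. The random weights of Hopfield states were studied in \cite{kuelske,bg}, and the selection of one pair of states for two Gaussian patterns in \cite{ben}. The lower bounds rest on a conditional second moment, as in \cite{pwbm,banks}. The spectral student adapts the reweighting of \cite{zm}, where the analogue of $\gamma_c$ is found for Gaussian signals in heteroscedastic noise. Its analysis follows the resolvent method of \cite{bgn}. One obstacle is specific to the present problem. The mean of an unretrieved hidden unit shifts the local magnetizations by order $N^{-1/2}$, which $\gamma N$ samples can resolve, and we must show that this does not reveal its pattern.

In summary, a teacher in the retrieval phase need not be easy to learn from, because one retrieval state can conceal all the others. Our results concern the span of the patterns and exact equilibrium samples. They do not locate the random threshold exactly inside the window of Theorem~\ref{th:fixed}(c). They also do not cover Gaussian weights with growing $P$, soft visible units, or $P$ growing as a power of $N$. These would be natural next steps.

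\appendix

\section{The retrieval states and their weights}\label{app:states}

We write $L=\log\cosh$ and $\omega=\sqrt{1-\Omega}/\Omega$, so that $P_\Omega(h)\propto e^{-h^2/2\Omega}\cosh(\omega h)$ and $d=\omega s$. The $N\times P$ matrix $\Xi$ has columns $\xi^\mu$ and rows $\xi_i$. The symbol $\tO$ hides powers of $P\log N$, and $c,C$ are positive constants. A variable $Y$ has \emph{proxy} $\varsigma^2$ if $\E e^{tY}\le e^{\varsigma^2t^2/2}$ for all $t$. The pattern prior has proxy $1$.

Given $h$, the spins are independent with means $\tanh(x\cdot\xi_i)$, where $x=\lambda h$. The density of $h$ is proportional to
\begin{equation}\label{eq:dens}
\exp\Big(NF_N(x)+\sum_\mu L(\omega h_\mu)\Big),\qquad F_N(x)=\frac1N\sum_iL(x\cdot\xi_i)-\frac{|x|^2}{2\beta\Omega}.
\end{equation}
Let $F=\E F_N$, and let $e_\mu$ be the coordinate vectors of $\R^P$.

\begin{lemma}\label{lem:land}
The function $r\mapsto F(re_1)$ on $[0,\infty)$ has a unique and nondegenerate maximum, at $r=b$. If $\delta>0$, then for $|x|\le C$
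\[
F(x)\le F(be_1)-c\,\dist(x,\{\pm be_\mu\}_{\mu\le P})^2,
\]
with $c$ independent of $P$. In particular $s>0$ and $s_1:=(1/\Omega-\beta\,\E\,\xi^2v(\xi))^{-1}>0$.
\end{lemma}

\begin{proof}
For $\varsigma\ge0$ let $f(y)=\E L(y+\varsigma z)$ and $\phi(t)=f(\sqrt t)$. The function $f''$ is a Gaussian smoothing of $\cosh^{-2}$, so $f'''<0$ on $(0,\infty)$ and $f''''(0)<0$. Since $\phi'(t)=\frac12\int_0^1f''(u\sqrt t)\,du$, we get $\phi''<0$ on $[0,\infty)$. Taking $\varsigma=0$ shows that $F(re_1)$ has negative second derivative in the variable $r^2$. Its slope at $0$ is $\frac12(1-1/\beta\Omega)>0$, and it tends to $-\infty$. This proves the first claim, the stationarity condition being the equation for $m$.

Now put $r=|x|$, $\varsigma=r\sqrt{1-\delta^2}$ and $Y=(\sum_\mu x_\mu\epsilon_\mu)^2-r^2$, with independent fair signs $\epsilon_\mu$. As $\E Y=0$,
\[
F(x)-F(re_1)=\E\phi(\delta^2r^2+\delta^2Y)-\phi(\delta^2r^2)\le-c\,\E\min(Y^2,1)\le-c'\,\E Y^2 .
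\]
The last step uses Bonami's inequality $\E Y^4\le81(\E Y^2)^2$ and the Paley--Zygmund inequality. Finally $\E Y^2=2(r^4-\sum_\mu x_\mu^4)\ge r^2\dist(x,\{\pm re_\mu\})^2$. Combining this with the radial bound gives the inequality. The Hessian of $\beta F$ at $be_1$ is $-\diag(1/s_1,1/s,\dots,1/s)$, which must then be negative definite.
\end{proof}

Until Appendix~\ref{app:gauss} we assume $\delta>0$. Define
\[
A_\mu=\sum_iL(b\xi_i^\mu),\qquad \eta_{\mu\nu}=\frac1{\sqrt N}\sum_i\big(\xi_i^\nu\tanh(b\xi_i^\mu)-m\mathbf 1_{\mu=\nu}\big),\qquad a_{\mu\nu}=d\sqrt\beta\,\eta_{\mu\nu}.
\]
We call $\xi$ \emph{typical} if the following hold:
\begin{itemize}
\item all $|\xi_i^\mu|$ and $|\eta_{\mu\nu}|$ are at most $\log N$, and $\|\Xi\|\le2\sqrt N$;
\item the $\tO(1)$ averages over $i$ used below are within $\tO(N^{-1/2})$ of their means;
\item $\sup_{|x|\le C}|F_N-F|=\tO(N^{-1/2})$.
\end{itemize}
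This happens w.h.p., by Bernstein's inequality and, for the last item, by symmetrization and contraction.

The \emph{core} of the state $(\mu,\pm)$ is the set of $h=\pm(\lambda^{-1}be_\mu+y)$ with $|y|\le P\log^2N$. Let $W_\mu$ be the total probability of the two cores of pattern $\mu$. Let $\pi_\mu$ be the product law of $y$ under which $y_\mu$ is Gaussian with mean $s_1(\sqrt\beta\,\eta_{\mu\mu}+\omega)$ and variance $s_1$, while
\begin{equation}\label{eq:pi}
y_\nu=s\sqrt\beta\,\eta_{\mu\nu}+d\,\epsilon_\nu+\sqrt s\,z_\nu\qquad(\nu\ne\mu).
\end{equation}
Here $\epsilon_\nu$ is a sign with mean $\tanh a_{\mu\nu}$ and $z_\nu$ is an independent standard Gaussian.

\begin{lemma}\label{lem:laplace}
Let $\xi$ be typical. The probability outside the cores is smaller than any power of $N$. The probability that $\dist(x,\{\pm be_\mu\})>N^{-1/5}$ is at most $e^{-\sqrt N}$. On a core of pattern $\mu$, the conditional density of $y$ is $1+\tO(N^{-1/2})$ times that of $\pi_\mu$. Moreover
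\begin{equation}\label{eq:W}
W_\mu\propto\exp\Big(A_\mu+\frac{s_1}2(\sqrt\beta\,\eta_{\mu\mu}+\omega)^2+S_\mu+o(1)\Big),\qquad S_\mu=\sum_{\nu\ne\mu}\psi(\eta_{\mu\nu}).
\end{equation}
\end{lemma}

\begin{proof}
On a core, Taylor's formula shows that the exponent in \eqref{eq:dens} equals
\[
\text{const}+A_\mu+(\sqrt\beta\,\eta_{\mu\mu}+\omega)y_\mu-\frac{y_\mu^2}{2s_1}+\sum_{\nu\ne\mu}\Big(\sqrt\beta\,\eta_{\mu\nu}y_\nu-\frac{y_\nu^2}{2s}+L(\omega y_\nu)\Big)+\tO(N^{-1/2}),
\]
with a constant independent of $\mu$. Gaussian integration gives \eqref{eq:pi} and \eqref{eq:W}.

For $|\lambda y|\le N^{-1/5}$, the Hessian of $F_N$ is within $\tO(N^{-1/5})$ of that of $F$ at $be_\mu$. The exponent therefore exceeds its value at $y=0$ by at most $C\sqrt P\,|y|\log N-c|y|^2$. This makes the part of the neighbourhood outside the core negligible.

Outside these neighbourhoods, Lemma~\ref{lem:land} gives $NF_N\le NF(be_1)-cN^{3/5}$ for $|x|\le C$. For larger $x$ we use $F_N(x)\le2|x|-|x|^2/2\beta\Omega$. The terms $L(\omega h_\mu)$ contribute only $\tO(\sqrt N)|x|$, and each core has mass at least $\exp(NF(be_1)-\tO(\sqrt N))$. This proves the remaining bound.
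\end{proof}

Under \eqref{eq:pi}, the centred variable $y_\nu-\E y_\nu$ has variance $R(a_{\mu\nu})$ and proxy $\bar R(a_{\mu\nu})$, where
\begin{equation}\label{eq:Ra}
s\le R(a):=s+\frac{d^2}{\cosh^2a}\le\bar R(a):=s+d^2\,\frac{\tanh a}a\le R .
\end{equation}
The proxy is the Kearns--Saul bound \cite{ks}. It follows from the concavity of $L(\sqrt t)$, which gives $L(a+t)\le L(a)+t\tanh a+t^2\tanh(a)/2a$. Both $R(a)$ and $\bar R(a)$ equal $R$ at $a=0$ and tend to $s$ as $|a|\to\infty$.

\begin{lemma}\label{lem:weights}
\begin{enumerate}
\item[(a)] If $0<\delta<1$, then w.h.p. $1-W_{\mu_*}$ is smaller than any power of $N$. For fixed $P$, the $\eta_{\mu_*\nu}$, $\nu\ne\mu_*$, are asymptotically independent $\mathcal N(0,q)$ variables.
\item[(b)] If $\delta=1$ and $P$ is fixed, then $1/\min_\mu W_\mu$ is bounded in probability.
\item[(c)] If $\delta=1$ and $P\to\infty$, then $\max_\mu W_\mu\to1$. W.h.p., all but $o(P)$ patterns have $W_\mu=M_1^{-1+o(1)}$.
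\item[(d)] If $P\to\infty$, the empirical law of $(\eta_{\mu\nu})_{\nu\ne\mu}$ tends to $\mathcal N(0,q)$, uniformly in $\mu$. If also $\delta=1$, then w.h.p. $\sum_\nu\eta_{\mu\nu}^2\le2P$ for all $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $A_\mu$ are independent sums with variance proportional to $N$. By the Berry--Esseen theorem, they are pairwise at distance at least $N^{1/4}$ with probability $1-O(P^2N^{-1/4})$. The other terms in \eqref{eq:W} are $\tO(1)$. Next, $\mu_*$ depends only on the moduli $|\xi_i^\mu|$. Given these and $\xi^{\mu_*}$, the $\eta_{\mu_*\nu}$ are independent Rademacher sums with variance $q+o(1)$, and Lyapunov's theorem applies.

(b) For $\delta=1$, $A_\mu$ does not depend on $\mu$, $\eta_{\mu\mu}=0$, and $\eta_{\mu\nu}=m\,\xi^\mu\cdot\xi^\nu/\sqrt N$. So $W_\mu\propto e^{S_\mu+o(1)}$, and $S_\mu$ is bounded in probability.

(c) The vectors $(\xi_i^\mu\xi_i^\nu)_{\mu<\nu}$ are independent, with identity covariance and dimension $N^{o(1)}$. Yurinskii's coupling \cite[Ch.~10]{pollard} places their normalized sum w.h.p. within $N^{-1/10}$ of a standard Gaussian vector. At a cost $o(1)$ in each $S_\mu$, we may thus take the $\eta_{\mu\nu}=\eta_{\nu\mu}$ to be independent $\mathcal N(0,m^2)$ variables. Then $S_\mu$ has variance $\vartheta^2(P-1)/2$. Let $T_\mu$ be its standardization, and define $t_P\sim\sqrt{2\log P}$ by $\PP(z>t_P)=1/P$.

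Cram\'er's moderate deviation theorem \cite{petrov} gives $\PP(T_\mu>t)\sim\PP(z>t)$, uniformly for $0\le t\le2t_P$. Any fixed number of the sums $S_\mu$ become independent once their shared terms are removed. These terms are at most $P^{1/4}$, except with probability $O(e^{-cP^{1/4}})$, and so change each $t_PT_\mu$ by $o(1)$. Hence all factorial moments of the point process $\{t_P(T_\mu-t_P)\}$ converge to those of the Poisson process with intensity $e^{-t}dt$.

The two largest $S_\mu$ therefore differ by order $\sqrt{P/\log P}\gg\log P$, which gives $\max W_\mu\to1$. Also $\max S_\mu-\E S_1=(\vartheta+o(1))\sqrt{P\log P}$. By Chebyshev's and Markov's inequalities, all but $o(P)$ patterns have $|T_\mu|\le(\log P)^{1/4}$. This gives their weights.

(d) Given $\xi^\mu$, the $\eta_{\mu\nu}$ with $\nu\ne\mu$ are independent, identically distributed, sub-Gaussian and asymptotically $\mathcal N(0,q)$. Hoeffding's and Bernstein's inequalities give failure probability $e^{-cP}$, and we take a union bound over $\mu$.
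\end{proof}

When one pattern has weight tending to one, we call it \emph{dominant} and give it the index $1$.

\section{Lower bounds}\label{app:lower}

\begin{proposition}\label{prop:lower}
Let $M\le\gamma N$, fix $\eps>0$, and consider any student.
\begin{enumerate}
\item[(a)] If $0<\delta<1$, then w.h.p. $O_\nu<\eps$ for all $\nu\ne1$ with $\gamma\beta^2Q_2\bar R(a_{1\nu})^2\le1-\eps$.
\item[(b)] If $\delta=1$, $P\to\infty$, $\gamma<\gamma_c$ and $M\le M_1^{1-\eps}$, then w.h.p. $O_\nu<\eps$ for all but $o(P)$ patterns.
\end{enumerate}
\end{proposition}

We first isolate the second moment argument. Consider side information $\cS$ and a hidden variable $\tau$, which together determine a target $\xi\in\R^N$. Given $(\cS,\tau)$, let the spins $\sigma_i^k$, $i\le N$, $k\le M=O(N)$, be independent with means $\tanh(\theta_{ik}+e_{ik})$, where $\theta$ depends on $\cS$ only. Let $\cG$ be an event in $(\cS,\tau)$ on which $|\xi|^2\le2N$ and $\max|e_{ik}|=\tO(N^{-1/2})$. Primes refer to a copy $\tau'$ that is conditionally independent given $\cS$. Put
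\[
\Lambda=\sum_{i,k}L''(\theta_{ik})\,e_{ik}e'_{ik}.
\]

\begin{lemma}\label{lem:second}
Assume that $\E[e^{p\Lambda};\cG\cap\cG']\le e^{o(N)}$ for some fixed $p>1$. Assume also that $\PP(\xi\cdot\xi'\ge\eps N,\ \cG\cap\cG')\le e^{-c(\eps)N}$ for every $\eps>0$ and large $N$. Then for every $\eps>0$ and every subspace $V=V(\cS,\sigma)$ of dimension at most $2P$,
\[
\PP(|\Pi_V\xi|^2\ge\eps N,\ \cG)\le e^{-cN}.
\]
\end{lemma}

\begin{proof}
Using a $\frac12$-net of the unit sphere of $V$, of size $e^{o(N)}$, it suffices to bound the probability of $\mathcal A=\cG\cap\{\xi\cdot f\ge\eps\sqrt N\}$ for a unit vector $f(\cS,\sigma)$.

Let $\E_0$ denote expectation when all $e_{ik}=0$, and let $\mathcal L(\tau)$ be the likelihood ratio of the spins relative to that case. Fix $(\cS,\sigma)$. For two independent draws from any probability law on the $\tau$ in $\mathcal A$, the mean of $\xi\cdot\xi'$ is the squared norm of the mean of $\xi$, hence at least $\eps^2N$. Since $\xi\cdot\xi'\le2N$, the event $\mathcal B=\{\xi\cdot\xi'\ge\eps^2N/2\}$ has probability at least $\eps^2/4$. Apply this to the law weighted by $\mathcal L\mathbf 1_{\mathcal A}$. By Cauchy--Schwarz,
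\[
\PP(\mathcal A)^2\le\E_0\big(\E_\tau\mathcal L\mathbf 1_{\mathcal A}\big)^2\le\frac4{\eps^2}\,\E\big[\E_0(\mathcal L\mathcal L'\,|\,\cS);\ \mathcal B\cap\cG\cap\cG'\big].
\]
One spin contributes to $\log\E_0(\mathcal L\mathcal L'|\cS)$ the amount
\[
L(\theta+e+e')-L(\theta+e)-L(\theta+e')+L(\theta)=L''(\theta)ee'+\tO(N^{-3/2}).
\]
So $\E_0(\mathcal L\mathcal L'|\cS)=e^{\Lambda+o(N)}$, and H\"older's inequality concludes the proof.
\end{proof}

We shall also use that, for independent $X$ and $Y$ with proxies $\varsigma_X^2$ and $\varsigma_Y^2$,
\begin{equation}\label{eq:XY}
\E e^{tXY}\le\E e^{t^2\varsigma_X^2Y^2/2}\le(1-t^2\varsigma_X^2\varsigma_Y^2)^{-1/2}\qquad\text{if } t^2\varsigma_X^2\varsigma_Y^2<1 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Decoupling.} The law of the hidden units depends on $\xi$, and we first remove this dependence. Let $T(\xi)$ list the $W_\mu$, rounded up to multiples of $N^{-2}$, and the $\eta_{\mu\nu}$, rounded to multiples of $N^{-1}$. For typical $\xi$ it takes $e^{o(N)}$ values.

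For a fixed value $T$, define a law $\PP_T$ as follows. Draw $\xi$ from the prior. Independently of $\xi$, draw for each sample $k$ a label $\mu$ according to the normalized rounded weights, a fair sign, and $y^k$ from $\pi_\mu$ with the rounded $\eta$. This defines $h^k$, and $\sigma^k$ is then drawn given $(h^k,\xi)$.

Suppose that $\xi$ is typical, $T(\xi)=T$, and all samples lie in cores. We include these conditions in every event $\cG$ below, as far as they bound $\xi$ and $y^k$. By Lemma~\ref{lem:laplace}, the true joint density is then at most $(1+\tO(N^{-1/2}))^M=e^{o(N)}$ times that of $\PP_T$. It therefore suffices to show $\PP_T(O_\nu\ge\eps,\cG)\le e^{-cN}$, uniformly, for suitable events $\cG$ that hold under the true law.

We condition on the labels and signs, reveal them to the student, and flip all signs to $+$. For $\mu\ne1$, let $\bar h_\mu$ be the mean of $y_\mu$ under $\pi_1$. Let $g_\mu=(h_\mu^k-\bar h_\mu)_k$, where $k$ runs over the samples with label $1$. Fix a small $\eps'>0$. Under the true law, Lemma~\ref{lem:laplace} and Bernstein's inequality give, w.h.p. for all distinct $\mu,\mu'\ne1$,
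\begin{equation}\label{eq:g}
|g_\mu|^2\le(1+\eps')\bar R(a_{1\mu})\gamma N,\qquad|g_\mu\cdot g_{\mu'}|\le N^{3/4}.
\end{equation}

\emph{(a) Continuous patterns.} By Lemma~\ref{lem:weights}(a), w.h.p. all labels equal $1$. We absorb the mean of the hidden unit $\nu$ into the dominant pattern by setting
\[
\zeta_i=\xi_i^1+(\lambda\bar h_\nu/b)\,\xi_i^\nu .
\]
The prior density $p_\xi$ satisfies $|(\log p_\xi)'(x)|\le C(1+|x|)$, and the shift is $\tO(N^{-1/2})$. At a further cost $e^{\tO(\sqrt N)}$, we may thus take $\zeta$ and $\xi^\nu$ to be independent draws from the prior. Since $\lambda h_1^k=b+\lambda y_1^k$, the field on $\sigma_i^k$ is $\theta_{ik}+e_{ik}$ with
\[
\theta_{ik}=\lambda h_1^k\zeta_i+\lambda\sum_{\mu\ne1,\nu}h_\mu^k\xi_i^\mu,\qquad e_{ik}=\lambda g_{\nu k}\xi_i^\nu+\tO(1/N).
\]
Take $\tau=(\xi^\nu,g_\nu)$, and let $\cS$ consist of $\zeta$ and the remaining variables. Let $\cG$ impose the size bounds $\tO(1)$ on the entries of the patterns and of the $y^k$, the bounds \eqref{eq:g}, $|\xi^\nu|^2\le2N$, and $\sum_iv(\zeta_i)^2(\xi_i^\nu)^2\le(1+\eps')Q_2N$. These hold w.h.p. under the true law, for all $\nu$ at once.

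On $\cG\cap\cG'$ we have $L''(\theta_{ik})=v(\zeta_i)+\tO(N^{-1/2})$, so
\[
\Lambda=\frac\beta NXY+o(N),\qquad X=\sum_iv(\zeta_i)\xi_i^\nu\xi_i'^\nu,\qquad Y=g_\nu\cdot g_\nu' .
\]
Given $(\cS,\tau')$ in $\cG'$, the variables $X$ and $Y$ are independent. Their proxies are at most $(1+\eps')Q_2N$ and $(1+\eps')\bar R(a_{1\nu})^2\gamma N$. By \eqref{eq:XY}, the first hypothesis of Lemma~\ref{lem:second} holds for $\eps'$ and $p-1$ small. The second holds because $\xi^\nu\cdot\xi'^\nu$ has proxy $2N$ on $\cG'$. This proves (a).

\emph{(b) Boolean patterns.} Now the dominant pattern cannot absorb a small shift. We hide the mean among other patterns instead. Let $B$ be the set of samples whose label is not $1$. There is a sequence $\eps_N\to0$ such that w.h.p. all but $o(P)$ patterns $\mu\ne1$ satisfy
\begin{equation}\label{eq:reg}
\mu\text{ is never a label},\qquad\sum_{k\in B}(h_\mu^k)^2\le\eps_NN,\qquad|\bar h_\mu|\le P^{1/4}.
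\end{equation}
The first property follows from Lemma~\ref{lem:weights}(c) and $M\le M_1^{1-\eps}$. For the second, Lemma~\ref{lem:weights}(d) shows that in every core the unretrieved hidden units have total mean square at most $CP$. The sum over all unretrieved units and all $k\in B$ thus has conditional mean at most $CPM(1-W_1)=o(PN)$, and Markov's inequality applies. The third property follows from $\sum_\mu\bar h_\mu^2\le CP$.

Sort the patterns satisfying \eqref{eq:reg} into bins of width $P^{-1/4}$ according to $\bar h_\mu$. Bins with at most $P^{1/4}+1$ members contain $O(P^{3/4})$ patterns in total. Hence all but $o(P)$ patterns $\nu$ have a set $J\not\ni1,\nu$ of \emph{partners} such that $|J|\ge P^{1/4}$, $|\bar h_\mu-\bar h_\nu|\le P^{-1/4}$ for $\mu\in J$, and \eqref{eq:reg} holds on $J\cup\{\nu\}$. There are $e^{o(N)}$ pairs $(\nu,J)$, so we may fix one. Let $\cG$ impose these properties, the size bounds on the $y^k$, and \eqref{eq:g}.

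For each site $i$, draw $j(i)$ uniformly from $J$, independently of everything else. Let $\tilde\xi_i$ be $\xi_i$ with coordinates $\nu$ and $j(i)$ exchanged. Under $\PP_T$ the array $\tilde\xi$ is uniform and independent of $j$, and $\xi_i^\nu=\tilde\xi_i^{j(i)}$. Take $\cS=(\tilde\xi,(h_\mu)_{\mu\ne\nu})$ and $\tau=(j,h_\nu)$, and put $\Delta_i=\tilde\xi_i^\nu-\xi_i^\nu$. The field on $\sigma_i^k$ is exactly $\theta_{ik}+e_{ik}$, with
\[
\theta_{ik}=\lambda\sum_{\mu\ne\nu}h_\mu^k\tilde\xi_i^\mu+\lambda\mathbf 1_{k\notin B}\bar h_\nu\tilde\xi_i^\nu,\qquad
\frac{e_{ik}}\lambda=\begin{cases}g_{\nu k}\xi_i^\nu+g_{j(i)k}\Delta_i+(\bar h_{j(i)}-\bar h_\nu)\Delta_i,&k\notin B,\\[2pt] h_\nu^k\xi_i^\nu+h_{j(i)}^k\Delta_i,&k\in B.\end{cases}
\]
On $\cG$ we have $\sum e_{ik}^2=O(N)$. The terms with $k\in B$, and those containing $\bar h_{j(i)}-\bar h_\nu$, have sum of squares $o(N)$. By Cauchy--Schwarz they contribute $o(N)$ to $\Lambda$. For $k\notin B$ we have $L''(\theta_{ik})=Q+\tO(N^{-1/2})$. With $D=\{i:j(i)=j'(i)\}$, the bounds \eqref{eq:g} then give
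\[
\Lambda\le\frac{\beta Q}NXY+C|D|+o(N),\qquad X=\sum_{i\notin D}\xi_i^\nu\xi_i'^\nu,\qquad Y=g_\nu\cdot g'_\nu .
\]
Condition on $j$, $j'$ and $g'_\nu$, and average over $\tilde\xi$ and $g_\nu$. Then $X$ is a sum of at most $N$ independent fair signs. It is independent of $Y$, which has proxy at most $(1+\eps')R^2\gamma N$. For every fixed $t>0$,
\[
\E e^{t|D|}\le\exp\big(N(e^t-1)/|J|\big)=e^{o(N)} .
\]
Since $Q^2=Q_2$ here and $\gamma<\gamma_c$, \eqref{eq:XY} gives the first hypothesis of Lemma~\ref{lem:second}. The second follows from $\xi^\nu\cdot\xi'^\nu=X+|D|$. This proves (b).
\end{proof}

\section{Students that attain the bounds}\label{app:upper}

\emph{Clustering.} Suppose $M\le\exp(N^{o(1)})$, which can be arranged by discarding samples. By Lemma~\ref{lem:laplace}, w.h.p. every sample has conditional mean within $o(\sqrt N)$ of one of the vectors $\pm\tanh(b\xi^\mu)$. By Hoeffding's inequality, all the overlaps $\sigma^k\cdot\sigma^l/N$, $k\ne l$, are then $\pm q+o(1)$ for samples of the same pattern and $o(1)$ otherwise. Thresholding at $q/2$ recovers the clusters and the relative signs.

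The mean $\hat t$ of $n\to\infty$ aligned samples of pattern $\mu$ is, up to a sign, within $o(\sqrt N)$ of $\tanh(b\xi^\mu)$. Therefore $b^{-1}\operatorname{artanh}\hat t$, truncated at a slowly diverging level, is within $o(\sqrt N)$ of $\pm\xi^\mu$. This gives $K\ge1-o(1)$ whenever $M\to\infty$.

For $\delta=1$, let $V$ be spanned by the cluster means. By Lemma~\ref{lem:weights}(b), $MW_\mu\to\infty$ for all $\mu$ in the setting of Theorem~\ref{th:fixed}(a). By Lemma~\ref{lem:weights}(c), the same holds for all but $o(P)$ patterns in the setting of Theorem~\ref{th:grow}(c). Both statements follow.

\emph{Fluctuations.} Suppose that there is a dominant pattern. After decreasing $\gamma$ by an arbitrarily small amount, the student can keep $M=\lfloor\gamma N\rfloor$ aligned samples from the largest cluster. Let $\hat t$ be their mean, and put
\[
\hat v_i=1-\hat t_i^2,\qquad\kappa=\sqrt{Q_2/\gamma},\qquad X_{ik}=\frac{\sigma_i^k-\hat t_i}{\sqrt{N(\hat v_i+\kappa)}} .
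\]
Let $E$ be the span of the top $P$ left singular vectors of $X$. The student outputs the span $V$ of $\hat t$ and $\diag(\hat v_i/\sqrt{\hat v_i+\kappa})\,E$.

\begin{proposition}\label{prop:upper}
For every $\eps>0$ there is $c>0$ such that, w.h.p., $O_1\ge c$ and $O_\nu\ge c$ for all $\nu\ne1$ with $\gamma\beta^2Q_2R(a_{1\nu})^2\ge1+\eps$.
\end{proposition}

\begin{proof}
The vector $\hat t$ gives $O_1\ge m^2/q-o(1)$. Put $t_i=\tanh(b\xi_i^1)$, $v_i=v(\xi_i^1)$ and $w_i=v_i/(v_i+\kappa)$. Inside expectations, $v$ and $w$ denote the corresponding functions of $\xi$.

\emph{Step 1: a spiked matrix.} Condition on $\xi$ and on the samples lying in the core $(1,+)$. The vectors $h^k-\E h^k$ are independent and of size $\tO(1)$. Their covariance is diagonal up to $\tO(N^{-1/2})$, with entries $R(a_{1\nu})$ for $\nu\ne1$. Put
\[
g_\mu=N^{-1/2}(h_\mu^k-\E h_\mu^k)_{k\le M},\qquad u_\mu=\lambda\big(v_i\xi_i^\mu/\sqrt{v_i+\kappa}\big)_{i\le N}.
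\]
Realize the spins as $\sigma_i^k=\operatorname{sign}(\tanh(\lambda h^k\cdot\xi_i)-U_{ik})$, with independent $U_{ik}$ uniform on $[-1,1]$. Put $Z_{ik}=\operatorname{sign}(t_i-U_{ik})-t_i$.

Given $\xi$ and $h$, the residuals $\sigma_i^k-\tanh(\lambda h^k\cdot\xi_i)-Z_{ik}$ are independent, centred and bounded, with variance $\tO(N^{-1/2})$. Lata{\l}a's theorem \cite{latala} bounds the expected norm of a matrix with independent centred entries $Y_{ik}$ by a constant times
\[
\max_i\Big(\sum_k\E Y_{ik}^2\Big)^{1/2}+\max_k\Big(\sum_i\E Y_{ik}^2\Big)^{1/2}+\Big(\sum_{i,k}\E Y_{ik}^4\Big)^{1/4}.
\]
The residual matrix thus has norm $\tO(N^{3/8})$. Moreover,
\[
\tanh(\lambda h^k\cdot\xi_i)=\tanh(\lambda\,\E h^k\cdot\xi_i)+\lambda v_i(h^k-\E h^k)\cdot\xi_i+\tO(1/N),
\]
and $\max_i|\hat v_i-v_i|=\tO(N^{-1/2})$. Let $\Pi$ be the projection of $\R^M$ that removes the mean. Then, in operator norm,
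\begin{equation}\label{eq:spike}
X=X_0\Pi+\sum_{\mu=1}^Pu_\mu g_\mu^T+o(1),\qquad(X_0)_{ik}=\frac{Z_{ik}}{\sqrt{N(v_i+\kappa)}} .
\end{equation}
The entries of $X_0$ are independent and centred, with variance $w_i/N$ and size $O(N^{-1/2})$. They depend only on $\xi^1$ and $U$.

\emph{Step 2: the edge.} For such a matrix, \cite[Cor.~2.6]{bvh} states that $\|X_0\|$ is within $o(1)$, in probability, of the expected norm of the Gaussian matrix with the same variances. Let $z\in\R^M$ and $z'\in\R^N$ be standard Gaussian vectors, and let $D_w=\diag(\sqrt{w_i})$. By the Sudakov--Fernique inequality and then Cauchy--Schwarz, $\sqrt N$ times that expected norm is at most
\[
\E\max_{|f|=1}\big(|D_wf|\,|z|+z'\cdot D_wf\big)\le\E\Big(|z|^2+\sum_i\frac{w_i}{1-w_i}z_i'^2\Big)^{1/2}.
\]
Hence $\|X_0\|\le\rho_e+o(1)$, where $\rho_e^2=\gamma+Q/\kappa$. By \eqref{eq:spike} and Weyl's inequality, at most $P$ singular values of $X$ exceed $\rho_e+o(1)$.

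\emph{Step 3: the resolvent.} Fix a large $\rho$, and let $G_N=N^{-1}\Tr(\rho^2-X_0^TX_0)^{-1}$. The Schur complement formula and concentration of the quadratic form in row $i$ give
\[
(\rho^2-X_0X_0^T)^{-1}_{ii}=\frac1{\rho^2(1-w_iG_N)}+o(1).
\]
Sum over $i$, and use that $X_0X_0^T$ and $X_0^TX_0$ have the same nonzero eigenvalues. This shows that $G_N$ converges to the small root $G=G(\rho)$ of
\begin{equation}\label{eq:G}
\rho^2=\frac\gamma G+\E\frac w{1-wG}.
\end{equation}
The right side is strictly convex on $(0,1]$. At $G=1$ its value is $\rho_e^2$ and its derivative is $-\gamma+Q_2/\kappa^2=0$. So $G(\rho)$ extends analytically to $(\rho_e,\infty)$, where $G'<0$, and $G(\rho)\to1$ as $\rho\downarrow\rho_e$.

Let $H$ and $H_0$ be the symmetric dilations $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ of $Y=X$ and of $Y=X_0\Pi$. Consider the $2P\times2P$ matrix of $(\rho-H_0)^{-1}$ between the vectors $(u_\mu,0)$ and $(0,g_\mu)$. The $g_\mu$ are centred given $(\xi,U)$, and each $\xi^\nu$ with $\nu\ne1$ is independent of $(\xi^1,U)$. For the latter we treat each candidate for the dominant index separately and take a union bound.

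By Chebyshev's inequality, each entry outside the $2\times2$ block of pattern $1$ is within $N^{-1/4}$ of its conditional mean, except with probability $\tO(N^{-1/2})$. The projection $\Pi$ changes normalized traces by $O(1/N)$. Up to $o(1)$ in norm, the matrix is therefore block diagonal in $\mu$, and its block for $\nu\ne1$ is $\diag(\mathsf A,\mathsf B_\nu)$ with
\[
\mathsf A=\frac\beta\rho\,\E\frac{vw}{1-wG},\qquad\mathsf B_\nu=\rho\,R(a_{1\nu})\,G .
\]
For large $\rho$ the whole matrix has norm below $1/2$. The Woodbury identity and \eqref{eq:spike} then give, uniformly in $\nu\ne1$,
\begin{equation}\label{eq:wood}
\big\langle(u_\nu,0),(\rho-H)^{-1}(u_\nu,0)\big\rangle=\frac{\mathsf A}{1-\mathsf A\mathsf B_\nu}+o(1).
\end{equation}

\emph{Step 4: the outlier.} The product $\mathsf A\mathsf B_\nu=\beta R(a_{1\nu})\,\E[vwG/(1-wG)]$ has negative derivative in $\rho$ and vanishes at infinity. As $\rho\downarrow\rho_e$ it tends to
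\[
\beta R(a_{1\nu})Q_2/\kappa=\beta R(a_{1\nu})\sqrt{\gamma Q_2}\ge\sqrt{1+\eps}.
\]
So $\mathsf A/(1-\mathsf A\mathsf B_\nu)$ has a simple pole beyond $\rho_e$, with positive residue.

Take any subsequence along which $R(a_{1\nu})$ converges. Since $\|H\|=O(1)$, \eqref{eq:wood} for large $\rho$ determines the weak limit of the spectral measure of $H$ at $(u_\nu,0)$. By analytic continuation, this limit has an atom at the pole. By Step 2, the corresponding left singular vectors belong to $E$. As $R(a_{1\nu})$ ranges over a compact set, $|\Pi_Eu_\nu|\ge c$ w.h.p., uniformly in the patterns considered.

Finally, for a unit vector $f\in E$, the vector $f'=\diag(\hat v_i/\sqrt{\hat v_i+\kappa})f$ lies in $V$ and has norm at most $1$. It satisfies $\lambda f'\cdot\xi^\nu=f\cdot u_\nu+o(1)$. Hence $O_\nu\ge c^2/\beta-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:fixed}(c) and \ref{th:grow}(a,b)]
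If $\gamma<\gamma_c$, Proposition~\ref{prop:lower} and $\bar R(a)\le R$ give both lower bounds. If $\gamma>\gamma_+$, Proposition~\ref{prop:upper} applies to every pattern, because $R(a)\ge s$.

If $\gamma_c<\gamma<\gamma_+$, then $d>0$. Proposition~\ref{prop:lower}(a) covers all $\nu\ne1$ when all the $|a_{1\nu}|$ exceed a large constant. Proposition~\ref{prop:upper} covers them when all the $|a_{1\nu}|$ are below a small constant. For fixed $P$, both events have positive limiting probability by Lemma~\ref{lem:weights}(a).

If $P\to\infty$ and $\gamma>\gamma_c$, Lemma~\ref{lem:weights} shows that there is a dominant pattern and that a positive fraction of the $|a_{1\nu}|$ are below any given constant. Proposition~\ref{prop:upper} gives $K\ge cP$.
\end{proof}

\section{Gaussian patterns}\label{app:gauss}

Here $\delta=0$ and $P$ is fixed, so $F$ is radial and maximal on the sphere $|x|=b$. Since $L(t)=|t|+O(1)$, the density \eqref{eq:dens} equals $\exp(NF(x)+\sqrt N\,\Phi_N(x))$ up to bounded factors, where
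\[
\Phi_N(x)=\sqrt N\,(F_N-F)(x)+\omega\beta^{-1/2}\|x\|_1 .
\]
The mass outside a large ball is exponentially small. On that ball, $\sqrt N(F_N-F)$ converges in law in $C^2$ to a Gaussian field. This follows from the central limit theorem in a Sobolev space of high order. By Skorokhod's theorem we may assume almost sure convergence, and we call $\Phi$ the limit of $\Phi_N$. Constants in this appendix may depend on $\Phi$.

\begin{lemma}\label{lem:pin}
There is a unit vector $u_N$, depending on $\xi$, with the following properties. Choose the sign of $x$ so that $x\cdot u_N\ge0$, and let $x^\perp$ be its component orthogonal to $u_N$. Then, given $\xi$,
\[
\E|x-bu_N|^4=O(1/N),\qquad\E(x\cdot u_N-b)^2=O(1/N),\qquad\operatorname{Cov}(x^\perp)\ge cN^{-1/2}\ \text{ on }u_N^\perp .
\]
Moreover $\PP(|x-bu_N|>N^{-1/8})\le Ce^{-cN^{1/4}}$.
\end{lemma}

\begin{proof}
Expand $L(bu\cdot\xi_i)$ in Hermite polynomials, for $|u|=1$. Different degrees give independent components of the limit field, and the coefficient of degree two is $b^2Q/2>0$. Hence
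\[
\Phi(bu)=\langle\mathsf J,uu^T\rangle+\Psi(u),
\]
where $\mathsf J$ is a nondegenerate Gaussian symmetric matrix independent of the even continuous function $\Psi$.

Given $\Psi$, the maximum $\mathsf T(\mathsf J)=\max_u\Phi(bu)$ is convex in $\mathsf J$. By Alexandrov's theorem it has a second order expansion at almost every $\mathsf J$. At such a point, with $u_*$ a maximizer,
\[
\mathsf T(\mathsf J+\mathsf E)\le\mathsf T(\mathsf J)+\langle\mathsf E,u_*u_*^T\rangle+C\|\mathsf E\|_F^2
\]
for small $\mathsf E$. Take $\mathsf E=t(uu^T-u_*u_*^T)$ with $t>0$ small, and bound the left side from below by its value at $u$. This gives
\[
\Phi(bu)\le\Phi(bu_*)-c\,\|uu^T-u_*u_*^T\|_F^2 .
\]
If $\omega>0$, no coordinate of $u_*$ vanishes. Otherwise the term $\|x\|_1$ would produce a first order increase in one of the two directions along that coordinate. So $\Phi$ is $C^2$ near $\pm bu_*$, with a nondegenerate maximum on the sphere. By $C^2$ convergence, $\Phi_N(b\,\cdot)$ has a unique pair of maximizers $\pm u_N$. It lies below its maximum by an amount comparable to $\dist(u,\pm u_N)^2$.

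Write $x=ru$ with $u\cdot u_N\ge0$. The function $\Phi_N$ is Lipschitz, and $F(bu)-F(ru)$ is comparable to $(r-b)^2$ by Lemma~\ref{lem:land}. Put $\Gamma=N(r-b)^2+\sqrt N|u-u_N|^2$. The density of $x$, divided by its value at $bu_N$, then lies between $ce^{-C\Gamma}$ and $Ce^{-c\Gamma}$. The upper bounds follow by integration, using $1-u\cdot u_N=|u-u_N|^2/2$. Also $N^{1/4}x^\perp$ has a density bounded below on the unit ball, which gives the covariance bound.
\end{proof}

As in Appendix~\ref{app:upper}, the student can align up to $N$ samples. If $M\to\infty$, the truncated vector $b^{-1}\operatorname{artanh}\hat t$ is within $o(\sqrt N)$ of $\pm\Xi u_N$. So $K\ge1-o(1)$.

\begin{proof}[Proof of Theorem~\ref{th:fixed}(b)]
Let $M=o(\sqrt N)$. Fix an $N^{-1/2}$-net of the unit sphere, of polynomial size. For $u$ in the net, define a law $\PP_u$ under which each sample is a fair sign times independent spins with means $\tanh(bu\cdot\xi_i)$. Let $\mathcal A_u$ be the event
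\[
\|\Pi_V\Xi(1-uu^T)\|_F^2\ge\eps N .
\]
Under $\PP_u$ the samples are independent of $\Xi(1-uu^T)$. The left side is then, given $V$, a $\chi^2$ variable with at most $2P^2$ degrees of freedom. So $\PP_u(\mathcal A_u)\le e^{-cN}$. By Markov's inequality and a union bound, w.h.p. $\PP_u(\mathcal A_u|\xi)\le e^{-cN/2}$ for all $u$ in the net.

Let $u$ be the net point closest to $u_N$. The relative entropy between spins with fields $\theta$ and $\theta'$ is at most $(\theta-\theta')^2/2$. By convexity and Lemma~\ref{lem:pin}, the relative entropy of the true law of the samples with respect to $\PP_u(\cdot|\xi)$ is at most
\[
\tfrac12M\|\Xi\|^2\,\E|x-bu|^2=O(M\sqrt N)=o(N).
\]
The entropy inequality gives
\[
\PP(\mathcal A_u|\xi)\le\frac{o(N)+\log2}{cN/2}\to0 .
\]
Outside $\mathcal A_u$ we have $K\le|\Xi u|^2/N+\eps=1+\eps+o(1)$. This proves the lower bound.

Now let $\sqrt N\ll M\le N$, and put $v_i=v(u_N\cdot\xi_i)$. Let $\mathsf X$ be the $M\times P$ matrix whose rows are the $x^\perp$ of the aligned samples. Taylor's formula gives
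\[
(\sigma_i^k)_{ik}\,\Pi=\diag(v_i)\,\Xi\,\mathsf X^T\Pi+O(\sqrt N)
\]
in operator norm. Indeed, the sampling noise has norm $O(\sqrt N)$ by \cite{latala}. By Lemma~\ref{lem:pin}, the longitudinal and the second order terms have squared Frobenius norm $O(M)$.

The main term has rank $P-1$ and range $\diag(v_i)\,\Xi\,u_N^\perp$. By Lemma~\ref{lem:pin} and the law of large numbers, its nonzero singular values are at least $cN^{1/4}\sqrt M\gg\sqrt N$. By Wedin's theorem, the top $P-1$ left singular vectors of the centred data span this range up to an angle $o(1)$.

Multiply these vectors by $\diag(1/\max(\hat v_i,\eps))$ and adjoin the estimate of $\Xi u_N$. For each unit vector $f\perp u_N$, the resulting space contains a vector within $o(\sqrt N)$ of $(\min(1,v_i/\eps)\,f\cdot\xi_i)_i$. By the uniform law of large numbers, the distance of the latter from $\Xi f$, divided by $\sqrt N$, tends to zero as $N\to\infty$ and then $\eps\to0$. Letting $\eps\to0$ slowly gives $K\to P$.
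\end{proof}

\end{document}
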